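# Learning Hybrid Classifiers Based on Boxes and Nearest Neighbors in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a learning algorithm for the hybrid classifiers of Anthony and Ratsaby, which label a point of $[0,1]^n$ according to the nearest, in the max-norm, of $B$ labeled boxes. When $B$ is polynomial in $n$, the algorithm learns under every distribution in time $\exp(n^{1/2+o(1)})$. The data and the cutpoints may be arbitrary real numbers, and no 'width' is assumed. The main step is a procedure that finds, without seeing any labels, many sample points with the same nearest box. We show that the exponent $1/2$ is optimal for such procedures.

## 1 Introduction

In this paper we study how long it takes to learn a classifier that combines boxes with the nearest-neighbor rule. Such *hybrid* classifiers were proposed in (Anthony and Ratsaby 2012) and (Anthony and Ratsaby 2014) as an extension of the logical analysis of numerical data (Boros et al. 1997). Anthony and Ratsaby showed that a hybrid classifier predicts well if it has few boxes and fits the sample with large width. This leaves the question of how to obtain a good predictor when all we know is that such a classifier exists.

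Our main result is that hybrid classifiers with $B$ boxes in $n$ dimensions can be learned from random examples, under every distribution, in time
$$\exp\left(\sqrt n\cdot 2^{O((\log 2nB)^{2/3})}\right).$$
For polynomial $B$ this is $\exp(n^{1/2+o(1)})$. The bound does not involve the width, or the precision of the cutpoints. It also applies to max-norm nearest-prototype classifiers and to rule lists over numerical attributes. To our knowledge, no algorithm with running time $2^{o(n)}$ was previously available for hybrid classifiers on real data.

We begin with what is known about learning from boxes. Next we define the classifiers and outline the method. We then construct and analyze the algorithm, give a sharper bound for classifiers of large width, and determine the limit of the method.

## 2 Learning classifiers made from boxes

On binary data, a union of boxes is a disjunctive normal form (DNF). Polynomial-size DNFs were shown to be learnable in time $2^{\tilde O(n^{1/2})}$ in (Bshouty 1996) and in time $2^{\tilde O(n^{1/3})}$ in (Klivans and Servedio 2004). Polynomial time is impossible under an assumption about refuting random satisfiability instances (Daniely and Shalev-Shwartz 2016).

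A hybrid classifier restricted to $\{0,1\}^n$ is a decision list of conjunctions, and hence a sparse polynomial threshold function of the literals. The best published bound we know for such lists is $2^{\tilde O(n^{1/2})}$; see (Hellerstein and Servedio 2007). These methods list all short conjunctions of literals. With unknown real cutpoints there are infinitely many literals, and the candidate cutpoints supplied by a sample grow in number with the sample.

For real data, (Alman, Patel, and Servedio 2026) learn any function of $k$ halfspaces in time $2^{\sqrt n(\log n)^{O(k)}}$, and (Patel and Vempala 2026) learn intersections of many halfspaces when there is a margin. Neither result gives a subexponential bound here. The region nearest to a box in the max-norm is generally not convex, and its natural description is a depth-three formula in polynomially many halfspaces. For general depth-three circuits, even on binary data, the best known running time is still $2^{\Omega(n)}$ (Chen et al. 2026).

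## 3 Hybrid classifiers and their nearest boxes

### 3.1 Definition of the classifiers

Let $X=[0,1]^n$ and $d=2n+1$, and for $x\in X$ put
$$y(x)=(x_1,\dots,x_n,-x_1,\dots,-x_n,0).$$
The max-norm distance from $x$ to the box $\prod_j[l_j,u_j]$ is $\max_j(y_j(x)-a_j)$, where $a=(u_1,\dots,u_n,-l_1,\dots,-l_n,0)$. We therefore consider $B$ functions
$$f_i(x)=\max_{1\le j\le d}\,(y_j(x)-a_{ij}),\qquad 1\le i\le B, \tag{1}$$
and we allow the $a_{ij}$ to be any real numbers. The *nearest box* of $x$ is the least index $i$ minimizing $f_i(x)$. Each index carries a label in $\{0,1\}$, and $h(x)$ is the label of the nearest box of $x$. We write $H(n,B)$ for the set of all such classifiers $h$.

### 3.2 Examples

Listing the positive boxes before the negative ones gives the classifiers of Anthony and Ratsaby. Taking every box to be a point gives the max-norm nearest-prototype classifiers. If the last box is the whole cube, then $x$ receives the label of the first box containing it. So $H(n,B)$ includes every rule list of $B-1$ boxes with a default label, and every union of $B-1$ boxes.

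A DNF can also be represented with disjoint positive and negative regions and constant width. Represent its terms by positive boxes with sides $[0,1/3]$, $[2/3,1]$ or $[0,1]$. Add a coordinate $x_0$ in which they have side $[3/4,1]$, take the single negative box $\{x_0\le1/2\}$, and place the data at the vertices with $x_0=1$. Thus polynomial time should not be expected even for large width.

### 3.3 Rationale

We look for a subset of the sample whose points all have the same nearest box. As in (Alman, Patel, and Servedio 2026), we normalize the sample, make random guesses, and then boost. They normalize by a linear map. We add constants obtained from transportation problems, and we do so in two stages.

In the first stage a constant is added to each *coordinate*, so that all coordinates are largest equally often. Restricting to the points where one coordinate is largest makes many of the $f_i$ depend on only about $\sqrt n$ coordinates. After $O(\sqrt n\log B)$ restrictions, all of them do. This is a real-valued counterpart of the removal of long terms in (Bshouty 1996).

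The sample still distinguishes far more of these 'narrow' boxes than it has points. In the second stage we therefore keep a probability distribution on the candidate boxes, and add a constant to each *point* so that no point is among the closest for too much of this distribution. Now consider the points closest to a suitable true box. Either few other true boxes compete for them, and the rest can be discarded, or many do, and we can raise the probability of all of these at once.

The second stage uses multiplicative weights (Littlestone 1988) and a container argument in the spirit of (Kleitman and Winston 1982). It addresses a real-valued form of the attribute-efficient learning of decision lists, studied in (Klivans and Servedio 2006).

## 4 Learning the classifiers

### 4.1 The probabilistic model

We use the PAC model. The learner receives independent examples $(x,h(x))$, where $h\in H$ and the distribution $P$ of $x$ are unknown. With probability at least $1-\delta$, it must return a classifier $h'$ with
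$$\mathrm{er}_P(h')=P\{x:h'(x)\ne h(x)\}\le\epsilon .$$
We say that $H$ is *learnable in time $T$* if training, and each evaluation of $h'$, take at most $T\cdot\mathrm{poly}(1/\epsilon,\log(1/\delta))$ steps. A step is an arithmetic operation, a comparison, or the drawing of an example or a uniform random number. We do not require $h'\in H$. Repeated points of a sample are treated as distinct elements.

We use the boosting theorem of (Schapire 1990) and (Freund 1995) in the following form.

**Theorem 4.1** *Suppose that, for every $h\in H$ and every $P$, a randomized algorithm takes at most $T$ steps and returns a classifier that can be evaluated in $T$ steps and has expected error at most $1/2-1/T$. Then $H$ is learnable in time $T^{O(1)}$.*

(By Markov's inequality, the error is at most $1/2-1/(2T)$ with probability at least $1/T$. Repetition and validation then give a weak learner in the usual sense.)

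An *$(M,\mu,\Gamma)$-sampler* for $H$ is a randomized procedure that takes $M$ unlabeled points and returns $\mu$ of them. We require that, for every input and every $h\in H$, the function $h$ is constant on the output with probability at least $2^{-\Gamma}$. The next lemma is a version of the lookahead prediction argument of (Helmbold and Warmuth 1995).

**Lemma 4.2** *Suppose $H$ has an $(M,\mu,\Gamma)$-sampler running in $T\ge M$ steps, where $\Gamma\in\mathbb N$ and $\mu\ge\Gamma+5$. Then $H$ is learnable in time $(2^\Gamma T)^{O(1)}$.*

**Proof:** Given $M$ points, run the sampler $2^\Gamma$ times. For each output $A$, let $\nu_A$ be the uniform distribution on the vectors of $\{0,1\}^M$ that are constant on $A$. Let $\nu$ be the equal mixture of the uniform distribution on $\{0,1\}^M$ and the average of the $\nu_A$.

Let $b$ be the vector of true labels. We always have $\nu(b)\ge2^{-M-1}$. With probability at least $1/2$, the vector $b$ is constant on some output, and then
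$$\nu(b)\ge2^{-M+\mu-2-\Gamma}\ge2^{-M+3}.$$
Hence $\mathbb E\log_2\nu(b)\ge-M+1$. For $t$ uniform in $\{1,\dots,M\}$, the chain rule and Jensen's inequality give
$$\mathbb E\,\nu(b_t\mid b_1,\dots,b_{t-1})\ \ge\ 2^{-1+1/M}\ \ge\ \frac12+\frac1{3M}. \tag{2}$$

The weak learner stores $t$, a sequence of $M-1$ examples, the random numbers for the sampler, and a uniform $\xi\in[0,1]$. To classify $x$, it inserts $x$ at position $t$, constructs $\nu$, and answers $1$ if $\xi<\nu(1\mid b_1,\dots,b_{t-1})$. This conditional probability can be computed directly from the $2^\Gamma$ outputs.

If $x$ has distribution $P$, then the $M$ points form an independent sample from $P$, independent also of $t$. By (2), the expected error is at most $1/2-1/(3M)$, and Theorem 4.1 applies. □

### 4.2 Balancing the sample

Let $\mathcal G$ be a *dictionary*, meaning a list of $p$ real functions on a finite set $Y$. Consider minimizing $\sum_{g,x}g(x)z_{gx}$ subject to $0\le z_{gx}\le\kappa_g$, with prescribed row and column sums. Suppose that the capacities $\kappa_g$ and the sums are positive integers and that the problem is feasible. By minimum-cost flow duality, there are an integral solution $z$ and numbers $\psi(g),\phi(x)$ such that
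$$g(x)<\psi(g)+\phi(x)\ \Rightarrow\ z_{gx}=\kappa_g,\qquad g(x)>\psi(g)+\phi(x)\ \Rightarrow\ z_{gx}=0. \tag{3}$$
They can be found in $\mathrm{poly}(p,|Y|)$ steps (Orlin 1993).

We need two consequences. The first is the splitting property of (Tokuyama and Nakano 1995); see also (Comăneci and Joswig 2022).

**Lemma 4.3** *Let $|Y|=m$ and let $1\le s\le m$ be an integer. The following can be computed in $\mathrm{poly}(p,m)$ steps.*

*(a) If $m=ps$: numbers $\psi(g)$ and a partition of $Y$ into sets $Y_g$ of size $s$, such that $g(x)-\psi(g)\le g'(x)-\psi(g')$ for all $x\in Y_g$ and $g'\in\mathcal G$.*

*(b) Given a distribution $\pi$ on $\mathcal G$ proportional to positive integers $W_g$: a function $\phi$ on $Y$ with the following property. If $\tau_g$ is the $s$th smallest value of $g-\phi$, counted with multiplicity, and $Q_g=\{x:g(x)-\phi(x)<\tau_g\}$, then $\pi\{g:x\in Q_g\}\le s/m$ for every $x\in Y$.*

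**Proof:** For (a), use capacities $1$, row sums $s$ and column sums $1$. Put $Y_g=\{x:z_{gx}=1\}$. For $x\in Y_g$ and $g'\neq g$, (3) gives $g(x)-\psi(g)\le\phi(x)\le g'(x)-\psi(g')$.

For (b), let $W=\sum_gW_g$. Use capacities $mW_g$, row sums $smW_g$ and column sums $sW$. The matrix $z_{gx}=sW_g$ is feasible. Every row of the optimal solution has at least $s$ nonzero entries, so $\tau_g\le\psi(g)$. Thus $x\in Q_g$ implies $z_{gx}=mW_g$, and the column sum at $x$ gives the bound. □

### 4.3 Narrowing the boxes

Call $f_i$ *$w$-narrow* on $Y\subseteq X$ if there is a set $S_i$ of $w$ indices such that $f_i(x)=\max_{j\in S_i}(y_j(x)-a_{ij})$ for all $x\in Y$. This property passes to subsets of $Y$.

**Lemma 4.4** *Let $1\le w\le d$. Put $r=\lfloor(d/w)\ln B\rfloor+1$, or $r=0$ if $w=d$. There is a randomized procedure, polynomial in the size of its input, that takes $d^rm$ points and returns $m$ of them. For any functions (1), with probability at least $d^{-r}$, every $f_i$ is $w$-narrow on the output.*

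**Proof:** We may assume $w<d$. Apply Lemma 4.3(a) to $-y_1,\dots,-y_d$. This gives numbers $c_j$ and a partition into equal parts $Y_1,\dots,Y_d$ such that
$$y_l(x)-c_l=\max_j\,(y_j(x)-c_j)\qquad\text{for }x\in Y_l.$$
Keep a uniformly random part, and perform this step $r$ times in all.

Consider one step. For each $f_i$ that is not yet narrow, let $S_i$ consist of $w$ indices with the largest values of $c_j-a_{ij}$. If $l\in S_i$, $j\notin S_i$ and $x\in Y_l$, then
$$y_j(x)-a_{ij}=(y_j(x)-c_j)+(c_j-a_{ij})\le(y_l(x)-c_l)+(c_l-a_{il})=y_l(x)-a_{il}.$$
So $f_i$ is narrow on $Y_l$ whenever $l\in S_i$.

Some $l$ belongs to at least a fraction $w/d$ of these sets $S_i$. With probability at least $d^{-r}$, such an $l$ is chosen at every step. The number of functions that are not narrow is then at most $B(1-w/d)^r<1$. □

Narrow functions still have real parameters. We next move these into additive constants, on which the rest of the algorithm will not depend.

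An *envelope* over $\mathcal G$ is a list of *terms* $g_1+e_1,\dots,g_k+e_k$, with $g_i\in\mathcal G$ and $e_i\in\mathbb R$. The *winner* at $x$ is the first term whose value at $x$ is smallest.

**Lemma 4.5** *From $w$ and a set $Y\subseteq X$ of $m$ points, we can construct in $\mathrm{poly}(p)$ steps a dictionary of size $p=d(d(m+1))^w$ with the following property. If $f_1,\dots,f_B$ are $w$-narrow on $Y$, there is an envelope with at most $Bw$ terms such that points of $Y$ with the same winner have the same nearest box.*

**Proof:** Fix $j$. For each $l$ there are at most $m+1$ sets of the form $\{x\in Y:y_l(x)-y_j(x)\le\theta\}$. For each intersection $D$ of $w$ such sets, include the function $g_{j,D}$ equal to $y_j$ on $D$ and to $y_j+2$ elsewhere. Do this for every $j$, and repeat entries to make the size exactly $p$.

For $j\in S_i$, let
$$D_{ij}=\{x\in Y:y_l(x)-y_j(x)\le a_{il}-a_{ij}\text{ for all }l\in S_i\}.$$
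Take the terms $g_{j,D_{ij}}-a_{ij}$ with $D_{ij}\neq\emptyset$, in order of increasing $i$.

Such a term equals $f_i$ on $D_{ij}$. It is at least $f_i$ elsewhere, since $D_{ij}$ is nonempty and $y_j$ and $f_i$ each vary by at most $1$ on $X$. For fixed $i$ the sets $D_{ij}$ cover $Y$, so the minimum of the terms belonging to $i$ is $f_i$. The winner at $x$ therefore belongs to the nearest box of $x$. □

### 4.4 Reducing the number of winners

In this subsection we fix integers $p\ge4$, $K\ge4$ and $\mu\ge8K$, and put
$$\ell=\lceil\log_K\log_2p\rceil,\qquad s=\mu^{6^\ell},\qquad m=s^2. \tag{4}$$

The procedure below will guess a set of points and raise the weight of each $g$ for which $Q_g$ meets this set substantially. The next lemma supplies sets for which the cost of the guess, bounded in (c), is matched by the gain in weight that (b) permits.

**Lemma 4.6** *Let $|Y|=m$, and let $\pi$ be a distribution on a dictionary $\mathcal G$ of size $p$. Suppose we are given sets $Q_g,A_g\subseteq Y$ with $|Q_g|\le s$ and $|A_g|=s$, and that $\pi\{g:x\in Q_g\}\le1/s$ for all $x$. In $m^{O(\log p)}$ steps we can assign to each $g$ a triple $(G,u,t)$, with $G\subseteq Y$, $u\ge1$ and $t\in\{1,K,\dots,K^{\ell-1}\}$, such that:*

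*(a) $|A_g\cap G|\ge\mu^2u/4$;*

*(b) $\pi\{g':|Q_{g'}\cap G|\ge u\}\le(8K)^{-t}$;*

*(c) for each $t$, at most $m^{Kt}$ distinct triples have last entry $t$.*

**Proof:** For $0\le v\le\ell$, put $\rho_v=\mu^{6^v}$ and $t_v=K^{\ell-v}$. We first define families $\mathcal C_0,\dots,\mathcal C_\ell$ of subsets of $Y$. Let $\mathcal C_0=\{A_g:g\in\mathcal G\}$.

For a sequence $\mathbf x$ of points of $Y$, let $\omega(\mathbf x)$ be the $\pi$-probability that $Q_g$ contains all its entries. For $v\ge1$, let $\mathcal C_v$ consist of the sets
$$C_v(\mathbf x)=\{x\in Y:\omega(\mathbf x,x)>\omega(\mathbf x)/\rho_v\},$$
where $\mathbf x$ has length between $0$ and $t_v-1$.

Since $\sum_x\omega(\mathbf x,x)\le s\,\omega(\mathbf x)$, every member of $\mathcal C_v$ has at most $s\rho_v$ points. Also $|\mathcal C_v|\le m^{t_v}$. Both bounds hold for $v=0$ as well, the second because $p\le2^{t_0}$. Finally, $t_\ell=1$ and $\rho_\ell=s$, so the hypothesis on $\pi$ gives $\mathcal C_\ell=\{\emptyset\}$.

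For $v<\ell$, put $\sigma_v=s/\rho_v^3$. We trim each $C\in\mathcal C_v$ by a fixed rule: while some member of $\mathcal C_{v+1}$ contains at least $\sigma_v$ of the remaining points, delete the points in the first such member. There are at most $s\rho_v/\sigma_v=\rho_v^4$ deletions. The remainder, $G_v(C)$, meets every member of $\mathcal C_{v+1}$ in fewer than $\sigma_v$ points.

Given $g$, take the largest $v$ for which some $C\in\mathcal C_v$ has $|A_g\cap C|\ge s/\rho_v$, and choose such a $C$. The value $v=0$ qualifies and $v=\ell$ does not. Assign to $g$ the triple
$$(G,u,t)=(G_v(C),\,2\sigma_v,\,t_{v+1}).$$
Property (c) follows from $|\mathcal C_v|\le m^{t_v}=m^{Kt}$.

By the choice of $v$, each member of $\mathcal C_{v+1}$ contains fewer than $s/\rho_v^6$ points of $A_g$. Hence
$$|A_g\cap G|\ \ge\ \frac s{\rho_v}-\frac s{\rho_v^2}\ \ge\ \frac s{2\rho_v}\ =\ \frac{\rho_v^2u}4,$$
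which gives (a).

For (b), call $(x_1,\dots,x_t)\in G^t$ *free* if $x_i\notin C_{v+1}(x_1,\dots,x_{i-1})$ for each $i$. A free sequence has $\omega(x_1,\dots,x_t)\le\rho_{v+1}^{-t}$. If $|Q_{g'}\cap G|\ge2\sigma_v$, then $Q_{g'}$ contains at least $\sigma_v^t$ free sequences, because fewer than $\sigma_v$ points of $G$ are forbidden at each position. Taking the expected number of free sequences contained in $Q_{g'}$, we obtain
$$\sigma_v^t\cdot\pi\{g':|Q_{g'}\cap G|\ge u\}\ \le\ |G|^t\rho_{v+1}^{-t}.$$
As $|G|\le s\rho_v$, the probability is at most $\rho_v^{-2t}\le(8K)^{-t}$.

For the running time, note that $|\mathcal C_0|\le p$ and that $t_v<\log_2p$ for $v\ge1$. □

**Theorem 4.7** *With the notation (4), there is a randomized procedure that takes $m$ points and a dictionary of size $p$, runs in $m^{O(\log p)}$ steps, and returns $\mu$ of the points. For every envelope with $k\le\mu/8$ terms, with probability at least $m^{-7K^2\ln p}$, at most $1+k/K$ different terms win at points of the output.*

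**Proof:** The procedure keeps weights $W_g$, initially $1$, and works in rounds. In each round, let $\pi$ be proportional to the weights. Obtain $\phi$, $\tau_g$ and $Q_g$ from Lemma 4.3(b), and let $A_g$ consist of $s$ points at which $g-\phi\le\tau_g$. Since $|Q_g|<s$ and $s/m=1/s$, Lemma 4.6 assigns a triple to each $g$. Now toss a fair coin.

- On heads, choose $g$ uniformly from the dictionary, with triple $(G,u,t)$. Return $\mu$ points chosen uniformly without replacement from $A_g\cap G$.
- On tails, choose $t$ uniformly from the values that occur. Then choose uniformly one of the distinct triples $(G,u,t)$ with this last entry. Multiply $W_g$ by $2^t$ for every $g$ with $|Q_g\cap G|\ge u$.

If the values of $t$ chosen on tails sum to more than $3K\ln p$, return any $\mu$ points. This ensures the running time.

Fix an envelope $g_1+e_1,\dots,g_k+e_k$ and consider one round. Let $i$ be the least index minimizing $\tau_{g_i}+e_i$. We claim that
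$$\text{if term }j\ne i\text{ wins at }x\in A_{g_i},\text{ then }x\in Q_{g_j}. \tag{5}$$
Indeed, if $x\notin Q_{g_j}$, then
$$g_j(x)+e_j\ \ge\ \phi(x)+\tau_{g_j}+e_j\ \ge\ \phi(x)+\tau_{g_i}+e_i\ \ge\ g_i(x)+e_i.$$
The middle inequality is strict when $j<i$. So term $j$ does not win.

Let $(G,u,t)$ be the triple of $g_i$, and call term $j$ *exposed* if $|Q_{g_j}\cap G|\ge u$. We specify the *correct* outcome of the round in two cases.

*Case 1: at most $k/K$ terms are exposed.* The correct outcome is heads, the choice $g=g_i$, and an output that avoids $Q_{g_j}$ for every unexposed $j$. These sets cover at most $ku$ points of $G$. By Lemma 4.6(a), the output meets them with probability at most
$$\mu\cdot\frac{ku}{\mu^2u/4}\le\frac12 .$$
The correct outcome therefore has probability at least $1/(4p)$. When it occurs, (5) shows that every winner on the output is term $i$ or an exposed term, as required.

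*Case 2: more than $k/K$ terms are exposed.* The correct outcome is tails and the choice of $(G,u,t)$. By Lemma 4.6(c), it has probability at least $(2\ell m^{Kt})^{-1}\ge m^{-2Kt}$.

To bound the total cost of Case 2, put
$$\Psi=\frac1k\sum_{j=1}^k\ln\frac1{\pi(g_j)}.$$
This is nonnegative and initially equals $\ln p$. In a correct round of Case 2, Lemma 4.6(b) shows that the logarithm of the total weight rises by at most
$$\ln\left(1+2^t(8K)^{-t}\right)\le\frac1{4K}.$$
The average of the numbers $\ln W_{g_j}$ rises by at least $(t\ln2)/K$. Hence $\Psi$ falls by at least $t/(3K)$.

As long as all outcomes are correct, the chosen values of $t$ therefore sum to at most $3K\ln p$. So the procedure is not cut off, and it reaches Case 1. The probability that all outcomes are correct is at least
$$(4p)^{-1}m^{-6K^2\ln p}\ge m^{-7K^2\ln p}.$$
□

### 4.5 A bound on the running time

We now combine the two stages.

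**Theorem 4.8** *There is an absolute constant $N_0$ such that the following holds with $N=\max(nB,N_0)$. For some integer*
$$\Gamma\le\sqrt n\cdot2^{O((\log N)^{2/3})}$$
*and some $M\le2^\Gamma$, a randomized procedure takes any $M$ points of $X$, runs in at most $2^\Gamma$ steps, and returns $N^3$ of them. For any functions (1), with probability at least $2^{-\Gamma}$, all the returned points have the same nearest box.*

**Proof:** Put $\lambda=\log_2N$ and
$$w=\lceil\sqrt d\,\rceil,\qquad K=2^{\lceil\lambda^{2/3}\rceil+1},\qquad L=\lceil2\lambda^{1/3}\rceil,\qquad\mu=N^3,$$
$$m_0=\mu^{(2\cdot6^L)^L},\qquad p=d(d(m_0+1))^w.$$
Then $(K/2)^L\ge N^2$. Each of $K$, $L$ and $\log m_0$ is $2^{O(\lambda^{2/3})}$, and $\log p\le\sqrt n\,2^{O(\lambda^{2/3})}$. The implied constants do not depend on $N_0$. For $N_0$ large enough, we thus have
$$Bw\le N^2,\qquad\mu\ge8\max(N^2,K),\qquad\log_2p\le N^2\le K^L.$$
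In particular, the number $\ell$ of (4) is at most $L$.

Let $M=d^rm_0$, where $r=O(\sqrt n\log N)$ is given by Lemma 4.4. Apply that lemma to obtain $m_0$ points, and construct the dictionary of Lemma 4.5. With probability at least $d^{-r}$, all the $f_i$ are narrow. The nearest box is then determined by the winner of an envelope with at most $N^2$ terms.

Put $\mu_i=\mu^{(2\cdot6^\ell)^i}$, and keep any $\mu_L\le m_0$ of the points. Apply Theorem 4.7 a total of $L$ times, with output sizes $\mu_{L-1},\dots,\mu_0$, restricting the dictionary each time.

For the analysis, after each application we delete the terms that win nowhere on its output. This changes no winner on that output. A successful application reduces the number of terms from $k$ to at most
$$1+\lfloor k/K\rfloor\le\max(1,2k/K).$$
Since $(K/2)^L\ge N^2$, one term remains after $L$ successes. All $\mu$ remaining points then have the same nearest box.

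The probability of success is at least $d^{-r}m_0^{-7LK^2\ln p}$, and the number of steps is $M^{O(1)}m_0^{O(\log p)}$. Both bounds have the required form. □

Our main result follows.

**Theorem 4.9** *The set $H(n,B)$ is learnable in time*
$$\exp\left(\sqrt n\cdot2^{O((\log 2nB)^{2/3})}\right).$$
*This is $\exp(n^{1/2+o(1)})$ whenever $\log B=o((\log n)^{3/2})$, and in particular when $B$ is polynomial in $n$.*

**Proof:** Theorem 4.8 gives an $(M,N^3,\Gamma)$-sampler for $H(n,B)$. For $N_0$ large enough, $N^3\ge\Gamma+5$, and Lemma 4.2 applies. □

Say that a classifier defined by boxes in $X$ has *width* $\gamma$ under $P$ if, almost surely, every box of the opposite label is at least $2\gamma$ farther from $x$ than the nearest box. This is the distributional form of the sample width of Anthony and Ratsaby. For large width the second stage simplifies, and many more boxes can be allowed.

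**Theorem 4.10** *Given $\gamma\in(0,1)$, classifiers with $B$ boxes and width $\gamma$ are learnable in time*
$$\exp\left(O\left(\sqrt{n\log 2B}\;\log(2n/\gamma)\right)\right).$$

**Proof:** Round each $a_{ij}\in[-1,1]$ to the nearest multiple of $\gamma$. This changes each $f_i$ by at most $\gamma/2$, so almost surely it changes no label. It therefore suffices to learn the rounded classifiers under every distribution.

Put $w=\min(d,\lceil\sqrt{d\ln2B}\,\rceil)$. Let $\mathcal G$ consist of all functions $\max_{j\in S}(y_j-a_j)$ with $|S|=w$ and rounded parameters $a_j$. Its size is $p\le(5d/\gamma)^w$. With $r$ as in Lemma 4.4, put $\Gamma=\lceil\log_2(d^rp)\rceil$ and $\mu=\Gamma+5$.

Use Lemma 4.4 to pass from $d^rp\mu$ points to $p\mu$ points. Partition these by Lemma 4.3(a), and return a uniformly random part.

Suppose the narrowing succeeds, so that each $f_i$ agrees on the $p\mu$ points with some $g_i\in\mathcal G$. Let $i$ be the least index minimizing $\psi(g_i)$. On $Y_{g_i}$ we have
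$$f_j-f_i\ge\psi(g_j)-\psi(g_i)\ge0,$$
and the last inequality is strict for $j<i$. So $i$ is the nearest box throughout this part. We have a $(d^rp\mu,\mu,\Gamma)$-sampler with $\Gamma=O(\sqrt{n\log2B}\,\log(2n/\gamma))$, and Lemma 4.2 applies. □

### 4.6 A lower bound for samplers

The exponent $1/2$ in Theorem 4.8 cannot be lowered, even for unions of boxes on binary data. The construction uses sets of size $\sqrt n$, as in the disjointness bound of (Babai, Frankl, and Simon 1986).

**Theorem 4.11** *Let $n$ be a sufficiently large square. Every $(M,\mu,\Gamma)$-sampler for $H(n,n+1)$ with $\mu\ge n^2$ has $M>2^{\sqrt n}$ or $\Gamma\ge\sqrt n$, whatever its running time.*

**Proof:** Write $n=q^2$, $c=2^{-40}$ and $J=\lfloor cq\rfloor$. Identify the coordinates with $\{1,\dots,q\}^2$. Choose $2^q$ independent random functions from $\{1,\dots,q\}$ to itself, and consider their graphs.

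Fix $j\le J$ of the functions and reveal their values one at a time. Each value falls in an occupied cell with conditional probability at most $c$. So the graphs cover fewer than $0.9jq$ cells with probability at most $2^{jq}c^{jq/10}=2^{-3jq}$. There are at most $2^{jq}$ choices of $j$ functions. We can therefore fix the functions so that, for every $j\le J$, any $j$ graphs cover at least $0.9jq$ cells. Let $Y$ be the set of their indicator vectors.

Form a set $I$ by including each coordinate independently with probability $\eta$, where $(1-\eta)^q=q^{-4}$. The box $\{x:x_l\le1/2\text{ for all }l\in I\}$ contains a given point of $Y$ with probability $q^{-4}$. It contains $j\le J$ given points with probability at most $q^{-3.6j}$. Let $h\in H(n,n+1)$ be the indicator of the union of $q^2$ independent boxes of this kind.

Fix $q^4$ points of $Y$, and let $Z$ be the number of them in one random box. Then $\mathbb EZ=1$ and $\mathbb EZ^2\le2q^{0.8}$, so $\Pr(Z>0)\ge q^{-0.8}/2$. Thus $h$ is $0$ on all these points with probability at most $\exp(-q^{1.2}/2)$.

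If $h$ is $1$ on all of them, then some box contains at least $q^2$ of them. By Markov's inequality for $Z(Z-1)\cdots(Z-J+1)$, this has probability at most
$$q^2\left(\frac{q^4q^{-3.6}}{q^2/2}\right)^J=2^{-\Omega(q\log q)}.$$

For large $q$, therefore, $h$ is constant on any given $n^2$ points of $Y$ with probability at most $2^{-q}$. If $M\le2^q$, run the sampler on $M$ distinct points of $Y$. Its output is independent of $h$, so for some $h$ it succeeds with probability at most $2^{-q}$. □

## 5 Conclusions and further work

We have shown that hybrid classifiers with polynomially many boxes can be learned on arbitrary real data in time $\exp(n^{1/2+o(1)})$, with no assumption of width. The result extends to several classes by learning each class against the rest. Theorem 4.11 limits only samplers, so a faster algorithm of another kind remains possible.

The algorithm assumes noise-free labels and uses many more examples than are statistically necessary. Its output is also not a hybrid classifier. It would be interesting to remove any of these limitations, and to replace the factor $n^{o(1)}$ in the exponent by a power of $\log n$, as Theorem 4.10 does when the width is at least inverse polynomial.
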